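# A short proof of asymptotic unbiasedness of the conditional AIC under generalized linear mixed models with bounded covariates and effects

Claude

*Autonomous unpublished manuscript*

## Summary

We give a direct proof of the theorem of Donohue et al. (2011) that the conditional Akaike information criterion is asymptotically unbiased under generalized linear mixed models. For $m$ clusters of size $n$, with $n/m\to\infty$, the bias is $O\{(m/n)^{1/2}\}$. We assume bounded non-collinear covariates, known dispersion, a smooth link and random effects density, and a variance estimate confined to a compact set. The true effects lie well inside a bounded set, over which the likelihood is maximized and integrated. The proof uses one expansion of the score equation, and needs neither the limiting distribution nor the variance of the estimator. Some addition to the original conditions is unavoidable: in an example with unbounded covariates they all hold, yet the bias given the random effects diverges.

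*Some key words*: Akaike information; Covariance penalty; Effective degrees of freedom; Joint likelihood.

## 1. Introduction

When a mixed model is used to predict new outcomes in the clusters already observed, its fit should be judged conditionally on the random effects. Suppose that, given the random effects $b_i\in\mathbb R^d$, the outcomes $y_{ij}$ $(i=1,\ldots,m;\ j=1,\ldots,n)$ are independent, from an exponential family with known dispersion and with means $\mu_{ij}$ satisfying

$$g(\mu_{ij})=\eta_{ij}=\beta^{\rm T}x_{ij}+b_i^{\rm T}z_{ij}. \tag{1}$$

Write $\theta={\rm stack}(\beta,b_1,\ldots,b_m)$, and let $l(y\mid\theta)$ be the conditional loglikelihood. With $y^0$ a conditionally independent copy of $y$, the conditional Akaike information of Vaida & Blanchard (2005) is

$${\rm cAI}=E_b\{{\rm cAI}(b)\},\qquad {\rm cAI}(b)=-2E_{y\mid b}E_{y^0\mid b}\,l\{y^0\mid\hat\theta(y)\}. \tag{2}$$

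It is estimated by

$${\rm cAIC}=-2l(y\mid\hat\theta)+2\rho, \tag{3}$$

where $\rho$ is the effective degrees of freedom.

Theorem 1 of Donohue et al. (2011) states that $E({\rm cAIC})={\rm cAI}+o(1)$ under their Conditions A1–A11, which include consistency, asymptotic normality and uniform integrability of the estimators. Their argument expands both the joint loglikelihood and its expectation, and reduces the problem to an approximation for a trace involving ${\rm var}(\hat\theta)$. That approximation is asserted without proof. It is the delicate step, since the trace has order $m$ and the average error per cluster must be $o(1/m)$.

We avoid ${\rm var}(\hat\theta)$ altogether. The score equation expresses the optimism of the loglikelihood as a polynomial of degree three in the residuals, up to negligible terms. The quadratic part has mean exactly equal to the number of parameters, and the cubic part has mean $O(m/n)$ by independence.

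Exactly unbiased criteria, different from (3), exist for normal, Poisson and exponential outcomes (Liang et al., 2008; Lian, 2012; Saefken et al., 2014). Other approximate criteria are derived by Yu & Yau (2012) and Zheng et al. (2024). Our starting point is the covariance form of the optimism (Efron, 1986). The small mean of cubic terms is familiar from bias corrections to AIC in fixed dimension (Imori et al., 2014), and Spokoiny (2024) develops related finite-sample expansions by separating the loglikelihood into its mean and a random part. Our setting is close to that of Ning et al. (2024), who obtain limiting distributions given the random effects, with bounded covariates and a working variance matrix.

## 2. Generalized linear mixed models

Let $p$ and $q=md$ be the lengths of $\beta$ and $b$, and put $N=mn$. Let $U$ be the model matrix with $U\theta=(\eta_{ij})$, and let $W$ be diagonal with entries $[{\rm var}(y_{ij}\mid b_i)\{g'(\mu_{ij})\}^2]^{-1}$. The model is fitted with a random effects density $p(b_i;\Sigma)$, such as that of $N(0,\Sigma)$, and the joint loglikelihood is

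$$l_J(\theta)=l(y\mid\theta)+\sum_i\log p(b_i;\hat\Sigma).$$

Here $\hat\Sigma$ may be the maximum likelihood estimate or any other statistic. Write $-D^{-1}$ for the Hessian in $b$ of the last sum, and define

$$G=U^{\rm T}WU,\qquad A={\rm diag}(0,D^{-1}),\qquad \Omega=G+A,\qquad \rho={\rm tr}(G\Omega^{-1}).$$

In (3), $\rho$ may be evaluated at either the true or the estimated parameter.

**Theorem 1.** *Suppose that model* (1) *and Conditions 1–5 of the Appendix hold. In particular, covariates and effects are bounded, the likelihood is maximized and integrated over the parameter set $\Theta$, and $n/m\to\infty$. Let $\hat\beta$ maximize either the marginal likelihood $\int\exp\{l_J(\beta,b)\}\,db$ or $\max_b l_J(\beta,b)$, and let $\hat b$ maximize $l_J(\hat\beta,b)$. Then*

$$E({\rm cAIC}\mid b)={\rm cAI}(b)+O\{(m/n)^{1/2}\},$$

*uniformly over the values of $b$ allowed by Condition 1. Hence $E({\rm cAIC})={\rm cAI}+o(1)$ for every distribution of $b$ on these values.*

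*Moreover, $p\leqslant\rho\leqslant p+q$ whenever $D^{-1}$ is positive semidefinite and $\Omega$ is invertible.*

We treat both estimators because the original theorem is stated for the first and argued for the second. The proof rests on the following bound, which does not depend on how $\beta$ is estimated. From now on, expectations are conditional on the true value $\theta_0={\rm stack}(\beta_0,b_{01},\ldots,b_{0m})$. Let $\psi(\eta)$ be the natural parameter divided by the dispersion, put $\varepsilon_{ij}=y_{ij}-E(y_{ij})$, and define

$$T=\sum_{i,j}\varepsilon_{ij}\{\psi(\hat\eta_{ij})-\psi(\eta_{0ij})\},\qquad V=\frac{\partial l}{\partial\beta}(y\mid\hat\theta),$$

$$\tau=m/n+NE|\hat\beta-\beta_0|^4+N^{-1}E|V|^2.$$

**Proposition 1.** *Under Conditions 1–5, let $\hat\beta$ be any estimator with values in the parameter set, and let $\hat b$ maximize $l_J(\hat\beta,b)$. Then $E(T)=p+q+O(\tau+\tau^{1/2})$.*

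For the estimator in the original argument, nothing more is needed. There $V=0$, and the uniform integrability of $N|\hat\beta-\beta_0|^2$ in Condition A7, with $\hat\beta$ bounded, gives $\tau\to0$. The next result removes Condition A7 and covers the marginal likelihood, whose closeness to the joint likelihood in large clusters was studied by Vonesh (1996).

**Proposition 2.** *Under Conditions 1–5, both estimators in Theorem 1 satisfy $\tau=O(m/n)$.*

All proofs are in the Appendix.

## 3. An example with unbounded covariates

Our conditions are not literally those of Donohue et al. (2011). We drop their Conditions A2, A3 and A6–A8, but require more regularity of the design and the model. Their argument proceeds given the random effects, and at that level the printed conditions do not suffice.

**Proposition 3.** *Consider the logistic model with no fixed effects, $d=1$, the $N(0,1)$ density for $p(b_i)$, $\Theta=[-1,1]^\infty$ and $m=\lfloor n^{1/2}\rfloor$. Let $z_{ij}=j^{2/5}$ if $j$ is a power of two, and $z_{ij}=1$ otherwise. At $b=0$, Conditions A1–A11 of Donohue et al. (2011) hold, but ${\rm cAI}(b)-E({\rm cAIC}\mid b)\to\infty$.*

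## 4. Discussion

The proof shows that $\rho=p+q+O(m/n)$, so in this regime unbiasedness does not distinguish $\rho$ from the plain parameter count. Like the original Condition A1, our conditions exclude unbounded true random effects, although the fitted density may be normal. They also exclude a normal variance estimate approaching zero, where further bias is known to arise (Greven & Kneib, 2010).

Proposition 3 shows that the bound on the covariates cannot simply be deleted; we do not claim that our other regularity requirements are minimal. For concave loglikelihoods, Remark 1 in the Appendix allows the marginal likelihood to be integrated over all of $\mathbb R^q$, at the price of restoring Condition A7.

## Appendix

### *Setup and conditions for Theorem 1*

For $v={\rm stack}(v_\beta,v_{b_1},\ldots,v_{b_m})$, put $v_i={\rm stack}(v_\beta,v_{b_i})$ and

$$\|v\|^2=n\sum_i|v_i|^2=N|v_\beta|^2+n\sum_i|v_{b_i}|^2,$$

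where $|\cdot|$ is the Euclidean norm. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, do not depend on $m$, $n$, $i$, $\theta_0$ or $y$. We take $n$ to be large.

*Condition* 1. The parameter set is $\Theta=B_0\times B\times B\times\cdots$, with $B_0\subset\mathbb R^p$ and $B\subset\mathbb R^d$ compact and convex. For a fixed $r>0$, they contain the balls of radius $r$ about $\beta_0$ and every $b_{0i}$, respectively. Maximization and integration are over $\Theta$.

*Condition* 2. The ratio $m/n$ tends to zero.

*Condition* 3. The design satisfies $|Uv|^2\geqslant c\|v\|^2$ for all $v$.

*Condition* 4. The vectors $u_{ij}={\rm stack}(x_{ij},z_{ij})$ are uniformly bounded. On a compact interval containing all linear predictors allowed by $\Theta$, $\psi$ has four continuous derivatives, $\psi'\neq0$, and the natural parameter is interior to its domain.

*Condition* 5. The estimate $\hat\Sigma$ lies in a fixed compact convex set $\mathcal S$, and $\log p(b;\Sigma)$ is twice continuously differentiable on $B\times\mathcal S$.

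Condition 1 is A1 for a product set, and Condition 2 is A5. Condition 4 strengthens A4. Condition 5 controls $\hat\Sigma$, whose randomness is not treated in the original proof.

Condition 3 follows for large $m$ from Conditions 4, 5 and A9–A11, if A10 is read uniformly in $i$ and A11 with norms inside the sum. Indeed, A9 and A10 then bound the diagonal blocks of $G$ below by $cN$ and $cn$. Condition A11 and $|G_{\beta b_i}|\leqslant Cn$ give $\sum_i|G_{\beta b_i}|^2\leqslant Cn^2m^{1/2}$, so the remaining blocks contribute only $O(m^{-1/4})\|v\|^2$ to $v^{\rm T}Gv$.

By Condition 4, the weights and the variances of the $\varepsilon_{ij}$ are bounded above and away from zero, and each moment of the $\varepsilon_{ij}$ is uniformly bounded. Thus, everywhere on $\Theta$,

$$v^{\rm T}Gv\geqslant c\|v\|^2\geqslant cn|v|^2. \tag{4}$$

*Proof of Theorem* 1. The difference $l(y\mid\theta)-El(y\mid\theta)$ equals $\sum\varepsilon_{ij}\psi(\eta_{ij})$ plus a term of mean zero that is free of $\theta$. Therefore

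$$E({\rm cAIC}\mid b)-{\rm cAI}(b)=2E(\rho-T).$$

Propositions 1 and 2 give $E(T)=p+q+O\{(m/n)^{1/2}\}$. Also $p+q-\rho={\rm tr}(A\Omega^{-1})$, which is $O(m/n)$ by (4), because $A$ has bounded operator norm and rank at most $q$. This proves the first assertion, and its uniformity allows integration over $b$.

If $A$ is positive semidefinite, then $0\leqslant A\leqslant\Omega$. The eigenvalues of $\Omega^{-1/2}A\Omega^{-1/2}$ therefore lie in $[0,1]$, and at most $q$ are nonzero. Hence $0\leqslant p+q-\rho\leqslant q$. □

### *Preliminary bounds*

We use a standard maximal inequality.

**Lemma 1.** *Let $f(t)=\sum\alpha_{ij}(t)\varepsilon_{ij}$, where the $\alpha_{ij}$ are nonrandom and continuously differentiable on a fixed compact convex set. If $f(t)$ and its first partial derivatives have variances at most $\sigma^2$ for every $t$, then $E\sup_t|f(t)|^k\leqslant C_k\sigma^k$ for every $k\geqslant1$.*

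*Proof.* Work in the affine hull of the set. It suffices to take $k\geqslant2$ larger than its dimension. Sobolev's inequality then states that $\sup|f|^k\leqslant C_k\int(|f|^k+|\nabla f|^k)$ (Adams & Fournier, 2003, Theorem 4.12). The Marcinkiewicz–Zygmund inequality states that $E|\sum X_j|^k\leqslant C_kE(\sum X_j^2)^{k/2}$ for independent centred $X_j$. With Minkowski's inequality, it bounds the mean of the integrand by $C_k\sigma^k$. □

Up to a term free of $t\in B_0\times B$, the loglikelihood of cluster $i$ is

$$l_i(t)=\bar l_i(t)+M_i(t),\qquad \bar l_i=El_i,\qquad M_i(t)=\sum_j\varepsilon_{ij}\psi(u_{ij}^{\rm T}t).$$

The first four derivatives of $\bar l_i$ are $O(n)$, and $\nabla\bar l_i(\theta_{0i})=0$. At $\theta_{0i}$, put

$$s_i=\nabla M_i,\qquad H_i=\nabla^2M_i,\qquad G_i=-\nabla^2\bar l_i,\qquad K_i=\nabla^3\bar l_i.$$

Square brackets will denote the arguments of multilinear forms. Let $S$ be the score of $l$ at $\theta_0$, and evaluate $G$ there. Then $v^{\rm T}S=\sum v_i^{\rm T}s_i$, $v^{\rm T}Gv=\sum v_i^{\rm T}G_iv_i$ and ${\rm var}(S)=G$. Define

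$$\delta=\hat\theta-\theta_0,\qquad h=G^{-1}S.$$

Since ${\rm var}(h)=G^{-1}$, (4) shows that $E|h_\beta|^2\leqslant C/N$. It also shows that each coordinate of $h$ is a linear form in the $\varepsilon_{ij}$ whose variance and coefficients are $O(1/n)$.

The random quantities in cluster $i$ will be bounded in terms of

$$\zeta_i=n^{-1/2}+|h_i|+n^{-1}\max_{1\leqslant k\leqslant3}\sup_t|\nabla^kM_i(t)|,\qquad \xi_i=\zeta_i+|\hat\beta-\beta_0|.$$

Lemma 1 and the definitions give

$$E\zeta_i^k\leqslant C_kn^{-k/2},\qquad n\xi_i^2\geqslant1,\qquad \sup|\nabla l_i|\leqslant Cn(1+\xi_i). \tag{5}$$

Let $l_{Ji}=l_i+\log p(\cdot\,;\hat\Sigma)$. By Condition 4, the Kullback–Leibler divergence for one observation lies between two constant multiples of the squared difference of the linear predictors. The gradient of $l_{Ji}-\bar l_i$ is $O(n\zeta_i)$. Hence

$$-Cn|e|^2-Cn\zeta_i|e|\leqslant l_{Ji}(\theta_{0i}+e)-l_{Ji}(\theta_{0i})\leqslant-c\sum_j(u_{ij}^{\rm T}e)^2+Cn\zeta_i|e|. \tag{6}$$

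Take $e={\rm stack}(\hat\beta-\beta_0,b-b_{0i})$ with $b\in B$. Condition 3, applied to a vector supported on $b_i$, gives $\sum_j(u_{ij}^{\rm T}e)^2\geqslant cn|b-b_{0i}|^2-Cn|\hat\beta-\beta_0|^2$. Therefore

$$-Cn|b-b_{0i}|^2-Cn\xi_i^2\leqslant l_{Ji}(\hat\beta,b)-l_{Ji}(\theta_{0i})\leqslant-cn|b-b_{0i}|^2+Cn\xi_i^2. \tag{7}$$

Comparing $b=\hat b_i$ with $b=b_{0i}$, and recalling that $\Theta$ is bounded, we obtain

$$|\delta_i|\leqslant C\min(1,\xi_i). \tag{8}$$

### *Proofs of the propositions*

*Proof of Proposition* 1. Put $R=n\sum\xi_i^4+|V|^2/N$, so that $E(R)=O(\tau)$ by (5). Let $a_i=\nabla_b\log p(b_{0i};\hat\Sigma)$. Then

$$\nabla_bl_i(\hat\theta_i)=-a_i+O(n\xi_i^2|\delta_i|).$$

If $\hat b_i$ is interior, this follows from its score equation. Otherwise $|\delta_i|\geqslant r$, so $\xi_i\geqslant c$, and it follows from (5). On the other hand, Taylor's theorem and (8) give

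$$\nabla l_i(\hat\theta_i)=s_i-G_i\delta_i+H_i\delta_i+\tfrac12K_i[\,\cdot\,,\delta_i,\delta_i]+O(n\xi_i^2|\delta_i|).$$

Multiply by $v_i$, sum over $i$, and use $S=Gh$. For every $v$,

$$v^{\rm T}G(\delta-h)=\sum_i\Big\{a_i^{\rm T}v_{b_i}+H_i[v_i,\delta_i]+\tfrac12K_i[v_i,\delta_i,\delta_i]+O(n\xi_i^2|\delta_i||v_i|)\Big\}-v_\beta^{\rm T}V. \tag{9}$$

We use this identity twice. Each summand is $O(n\xi_i^2|v_i|)$, so the right-hand side is $O(R^{1/2}\|v\|)$ by the Cauchy–Schwarz inequality. Taking $v=\delta-h$ and using (4) gives $\|\delta-h\|=O(R^{1/2})$, and hence

$$n\sum_i\xi_i^2|\delta_i-h_i|=O(R). \tag{10}$$

Next take $v=h$, for which the left-hand side of (9) is $S^{\rm T}\delta-S^{\rm T}h$. Substitute the result into

$$T=\sum_i\{M_i(\hat\theta_i)-M_i(\theta_{0i})\}=S^{\rm T}\delta+\tfrac12\sum_iH_i[\delta_i,\delta_i]+O(R).$$

By (10), replacing $\delta_i$ by $h_i$ in the terms containing $H_i$ and $K_i$ costs $O(R)$. Thus

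$$T=S^{\rm T}G^{-1}S+\sum_i\Big\{\tfrac32H_i[h_i,h_i]+\tfrac12K_i[h_i,h_i,h_i]\Big\}+\sum_ia_i^{\rm T}h_{b_i}-h_\beta^{\rm T}V+O(R). \tag{11}$$

We take the expectations of the four terms in turn. The first is exactly $p+q$.

For the second, consider three linear forms in the residuals, with coefficient vectors $\alpha$, $\alpha'$ and $\alpha''$. By independence, their product has mean

$$\sum\alpha_{ij}\alpha'_{ij}\alpha''_{ij}E(\varepsilon_{ij}^3)=O\big(|\alpha|\,|\alpha'|\max|\alpha''_{ij}|\big).$$

An entry of $H_i$ has $|\alpha|=O(n^{1/2})$. A coordinate of $h$ has $|\alpha|=O(n^{-1/2})$ and $\max|\alpha_{ij}|=O(1/n)$. As $K_i$ is nonrandom and $O(n)$, each cluster contributes $O(1/n)$, and the total is $O(m/n)$.

In the third term, replace $\hat\Sigma$ by a fixed $\Sigma\in\mathcal S$. The resulting linear form and its derivatives in $\Sigma$ have variances $O(m/n)$, by (4). By Lemma 1, the supremum of its absolute value over $\mathcal S$ has mean $O\{(m/n)^{1/2}\}$.

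Finally, $E|h_\beta^{\rm T}V|\leqslant(CE|V|^2/N)^{1/2}=O(\tau^{1/2})$. □

*Proof of Proposition* 2. Put $Q=n\sum\zeta_i^2\geqslant m$. It suffices to prove

$$N|\hat\beta-\beta_0|^2\leqslant CQ,\qquad |V|\leqslant Cn\sum_i\xi_i^2. \tag{12}$$

Indeed, the Cauchy–Schwarz inequality then bounds both $N|\hat\beta-\beta_0|^4$ and $|V|^2/N$ by $Cn\sum\zeta_i^4$, whose mean is $O(m/n)$.

Summing (6) and using Condition 3 gives

$$-C\|v\|^2-CQ\leqslant l_J(\theta_0+v)-l_J(\theta_0)\leqslant-c\|v\|^2+CQ.$$

For the joint maximizer, $v=\delta$ yields the first part of (12). For the marginal maximizer, exponentiate and integrate the lower bound at $\beta_0$, over $|b_i-b_{0i}|\leqslant rn^{-1/2}$, and the upper bound at $\hat\beta$. This gives

$$(c/n)^{q/2}e^{-CQ}\leqslant(C/n)^{q/2}\exp(CQ-cN|\hat\beta-\beta_0|^2),$$

and the same conclusion follows because $q\leqslant dQ$.

If $\hat\beta$ is on the boundary of $B_0$, then every $\xi_i\geqslant r$, and the second part of (12) follows from (5). Otherwise the joint maximizer has $V=0$. The marginal maximizer has $\sum_i\langle\nabla_\beta l_i(\hat\beta,b)\rangle_i=0$, where $\langle\cdot\rangle_i$ is the average under the density $\nu_i(b)\propto\exp\{l_{Ji}(\hat\beta,b)\}$ on $B$. It remains to show that

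$$F_i=\langle\nabla l_i(\hat\beta,b)\rangle_i-\nabla l_i(\hat\beta,\hat b_i)=O(n\xi_i^2). \tag{13}$$

By (5), we may suppose that $\xi_i$ is below a small constant, so that $\hat b_i$ is interior by (8). From (7),

$$\nu_i(b)\leqslant Cn^{d/2}\exp(Cn\xi_i^2-cn|b-b_{0i}|^2).$$

Jensen's inequality applied to $\langle\exp(cn|b-b_{0i}|^2/2)\rangle_i$ now gives $\langle|b-b_{0i}|^2\rangle_i=O(\xi_i^2)$. Since $\nabla l_i(\theta_{0i}+e)=s_i-G_ie+O(n\xi_i^2+n|e|^2)$, we obtain

$$F_i=-G_i\,{\rm stack}(0,\langle b\rangle_i-\hat b_i)+O(n\xi_i^2). \tag{14}$$

The bound on $\nu_i$ also shows that $\nu_i=O(1)$ on the boundary of $B$. By the divergence theorem, $\langle\nabla_bl_{Ji}\rangle_i=\int_B\nabla\nu_i=O(1)$. As $\nabla_bl_{Ji}(\hat\beta,\hat b_i)=0$, the $b$-component of $F_i$ is $O(1)$. The $b$-component of (14), with (4), therefore gives $\langle b\rangle_i-\hat b_i=O(\xi_i^2)$. Substituting this into (14) proves (13). □

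*Proof of Proposition* 3. Write $z_j=z_{ij}$. Then $\sum z_j^2=n+O(n^{4/5})$, and $z_*=\max z_j$ has exact order $n^{2/5}$. Conditions A2, A7, A9 and A11 concern $\beta$ and are void. Conditions A1, A4 and A5 are immediate, and A6 holds because the Hessian is nonrandom.

Uniformly on $[-1,1]$, $-l_{Ji}''(b)/n\to e^b/(1+e^b)^2$. This gives A10 and $|\hat b_i|\leqslant C|s_i|/n$, where $s_i=\sum_j z_j(y_{ij}-1/2)$. Hoeffding's inequality and the Borel–Cantelli lemma give A3 and the uniform integrability in A8. Lindeberg's theorem gives the normal limit in A8, uniformly in $i$ because the clusters are identically distributed.

Put $\sigma^2={\rm var}(s_i)=\sum z_j^2/4$ and $\chi(t)=t-\tanh t$. Outside an event of probability $O(e^{-cn})$, $\hat b_i$ is interior and satisfies

$$(\sigma^2+1)\hat b_i-s_i=\tfrac12\sum_jz_j\chi(z_j\hat b_i/2).$$

Every term on the right has the sign of $\hat b_i$, which is that of $s_i$. Hence $|\hat b_i|\geqslant|s_i|/(\sigma^2+1)$, and $s_i\hat b_i-s_i^2/(\sigma^2+1)$ is nonnegative. When $|s_i|\geqslant\sigma$, which has probability bounded away from zero, this difference is at least

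$$cn^{-1/2}z_*\,\chi(cz_*n^{-1/2})\geqslant cn^{-2/5}.$$

Since $|s_i\hat b_i|\leqslant Cn$, the exceptional event is negligible. Thus $E(T)=\sum_iE(s_i\hat b_i)\geqslant m+cn^{1/10}$ for large $n$, whereas $\rho\leqslant m$. □

*Remark* 1. Suppose in addition that each $l_i$ is concave in $b$ on $\mathbb R^d$, as in the logistic, probit and Poisson loglinear models. Let $\hat\beta\in B_0$ maximize the marginal likelihood integrated over all of $\mathbb R^q$, and suppose that $N|\hat\beta-\beta_0|^2$ is uniformly integrable, as in A7. Then $\tau\to0$, so the bias given $b$ is still $o(1)$.

To see this, fix a small $c_0$ and let $\mathcal E=\{\max_i\xi_i\leqslant c_0\}$. Uniform integrability and (5) give $NE|\hat\beta-\beta_0|^4\to0$, $nE\sum\xi_i^4\to0$ and ${\rm pr}(\mathcal E^c)=o(1/N)$. Since $|V|\leqslant C(N+n\sum\xi_i^2)$, the event $\mathcal E^c$ contributes $o(1)$ to $E|V|^2/N$.

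On $\mathcal E$, for $|\beta-\hat\beta|\leqslant c_0$, (6) gives $l_i(\beta,b)\leqslant l_i(\beta,b_{0i})-cn$ on the boundary of $B$, with $c$ free of $c_0$. Concavity extends this to all $b\notin B$. The lower bound in (6) then shows that the full and restricted marginal loglikelihoods differ by $O(me^{-cn})$. The restricted one has Hessian at least $-CNI$, so a step of length $1/N$ from $\hat\beta$ along its gradient shows that this gradient is $O(1)$. With (13), this gives $|V|\leqslant Cn\sum\xi_i^2$ on $\mathcal E$, as required.

## References

Adams, R. A. & Fournier, J. J. F. (2003). *Sobolev Spaces*, 2nd ed. Amsterdam: Academic Press.

Donohue, M. C., Overholser, R., Xu, R. & Vaida, F. (2011). Conditional Akaike information under generalized linear and proportional hazards mixed models. *Biometrika* **98**, 685–700.

Efron, B. (1986). How biased is the apparent error rate of a prediction rule? *J. Am. Statist. Assoc.* **81**, 461–70.

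Greven, S. & Kneib, T. (2010). On the behaviour of marginal and conditional AIC in linear mixed models. *Biometrika* **97**, 773–89.

Imori, S., Yanagihara, H. & Wakaki, H. (2014). Simple formula for calculating bias-corrected AIC in generalized linear models. *Scand. J. Statist.* **41**, 535–55.

Lian, H. (2012). A note on conditional Akaike information for Poisson regression with random effects. *Electron. J. Statist.* **6**, 1–9.

Liang, H., Wu, H. L. & Zou, G. H. (2008). A note on conditional AIC for linear mixed-effects models. *Biometrika* **95**, 773–8.

Ning, X., Hui, F. K. C. & Welsh, A. H. (2024). Asymptotic results for penalized quasi-likelihood estimation in generalized linear mixed models. arXiv:2405.01026.

Saefken, B., Kneib, T., van Waveren, C.-S. & Greven, S. (2014). A unifying approach to the estimation of the conditional Akaike information in generalized linear mixed models. *Electron. J. Statist.* **8**, 201–25.

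Spokoiny, V. (2024). Finite sample expansions and risk bounds in high-dimensional SLS models. arXiv:2404.14227.

Vaida, F. & Blanchard, S. (2005). Conditional Akaike information for mixed-effects models. *Biometrika* **92**, 351–70.

Vonesh, E. F. (1996). A note on the use of Laplace's approximation for nonlinear mixed-effects models. *Biometrika* **83**, 447–52.

Yu, D. & Yau, K. K. W. (2012). Conditional Akaike information criterion for generalized linear mixed models. *Comp. Statist. Data Anal.* **56**, 629–44.

Zheng, N., Cadigan, N. G. & Thorson, J. T. (2024). A unifying theory for the evaluation of conditional Akaike information for mixed-effects models. arXiv:2411.14185.
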